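\documentclass[10pt]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
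\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Slow Mixing of Consensus with Probabilistic Quantization via the Phase of the Running Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how long average-preserving consensus with probabilistic quantization takes to reach its steady state. A white noise model of the quantizer predicts a single step on the complete graph. We prove that on well-connected directed networks of $n$ nodes, with polynomially bounded and nonresonant data, the actual recursion needs order $n$ steps. This covers expanders with comparable left eigenvector entries, tori of dimension at least three, and Gaussian measurements with high probability. The only slow variable is a phase, the weighted running sum of the messages modulo the quantization step. The total variation distance to steady state converges uniformly to that of a Brownian motion on a circle, whose diffusion constant is the asymptotic variance of the running average of the messages. When all weights are small, the phase appears as an explicit oscillation of each node's mean square error. On every strongly connected network, we also find the exact worst-case convergence rate and decide when the quantization noise dies out.
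\end{abstract}

\section{Introduction}
Sensor networks often estimate a parameter by repeated local averaging over links that carry only quantized values. A standard design rounds each outgoing value at random, without bias, and lets the sender keep the residue. A weighted average of the states is then conserved, but the states typically keep fluctuating. Fang and Li \cite{FangLi} removed this fluctuation with a running average, and Zhu, Soh and Xie \cite{ZSX} extended the method to directed networks.

When does the fluctuation itself become stationary? If the quantization errors are independent of the data, as assumed in \cite{ZSX}, the recursion is a stable linear filter and forgets its start as fast as unquantized consensus does. However, the error variance of a probabilistic quantizer depends on the fractional part of its input \cite{Wann}. We show that the fractional parts stay synchronized across the network long after the linear transient has ended.

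\subsection{Related work}
For the recursion studied here, the results known to us bound the size of the fluctuation \cite{Frasca} or the error of its running average \cite{FangLi,ZSX}. They do not describe convergence in distribution. The almost sure rates in \cite[Theorem 2]{ZSX} have two cases, according to whether the accumulated noise variance is bounded, with no criterion for which case occurs. Absorption or eventual cycling is known for other rules: totally quantized updates \cite{Aysal}, pairwise gossip \cite{Carli} and deterministic quantizers \cite{Chamie}.

Our tools come from interacting particle systems. The running sum of the messages is the analogue of the odometer in chip-firing. Levine \cite{Levine} reduced deterministic parallel chip-firing on the complete graph to a circle map, and circle-valued observables govern the mixing of the sandpile chain \cite{JLP}. The running sum is also an integer version of Hammersley's harness process, whose fluctuations are bounded in dimension at least three \cite{Hamm,FN}. Grinstein et al.\ \cite{Grin} argued that collective oscillations correspond to smooth interfaces, and Jahnel and K\"ulske \cite{JK} constructed quasi-periodic probabilistic cellular automata. We use path coupling \cite{BD}, the duality between the voter model and coalescing walks \cite{Cox,HP}, and a coalescence estimate of a familiar type \cite{Cox,Oliv}.

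\subsection{Summary of contributions}
First, we show that the difference of two coupled running sums is a signed sum of voter models. On any strongly connected network, this gives the exact worst-case rate of convergence in distribution and an arithmetic criterion for the noise to die out (Theorem~\ref{thm:fixed}).

Second, and mainly, we determine the whole approach to steady state on large well-connected networks with nonresonant data, as defined by Assumptions 2 and 3 (Theorem~\ref{thm:main}). It takes order $n$ steps and has a universal shape. No symmetry or reversibility is required. The key step is an inequality showing that positive and negative discrepancies annihilate each other (Lemma~\ref{lem:ann}).

Third, we compute the resulting oscillation at a single node when all weights are small (Theorem~\ref{thm:dense}). On the lattice $\Z^d$, with equal data that are not a quantization level, the law converges if and only if $d\le2$ (Theorem~\ref{thm:lattice}).

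Section~\ref{sec:problem} states the model, and Section~\ref{sec:phase} introduces the phase and the coupling. Section~\ref{sec:conv} contains the theorems, Section~\ref{sec:ex} an example and Section~\ref{sec:end} the conclusions. Proofs are in the appendices.

\emph{Notation:} Products, floors, minima, absolute values and the positive and negative parts $\bz^{\pm}$ of vectors are componentwise. The maximum norm and its induced matrix norm are $\|\cdot\|_\infty$, and $\|\cdot\|$ is the Euclidean norm. We write $\T=\mathbb{R}/\Z$, $\ee(u)=\exp(2\pi\sqrt{-1}\,u)$, $\{u\}=u-\lfloor u\rfloor$, and $|u|_\T$ for the distance from $u$ to $\Z$.

\section{Problem formulation}\label{sec:problem}
Consider $n\ge2$ nodes. Node $i$ gives weight $a_{ij}>0$ to each node $j$ that it hears, and $\mathbf{L}$ is the corresponding Laplacian.

\emph{Assumption 1:} The graph is strongly connected and $0<\alpha<1/\max_i\sum_ja_{ij}$.

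Then $\bP\triangleq\bI-\alpha\mathbf{L}$ is a primitive stochastic matrix. Let $\om$ be its positive left eigenvector with $\om^T\one=1$, and put $\bQ_k\triangleq\bP^k-\one\om^T$ for $k\ge0$. We measure all values in units of the quantization step. With $\bq(t)$ the vector of quantized states, the recursion is
\begin{equation}\label{eq:rec}
\bx(t+1)=\bx(t)-(\bI-\bP)\bq(t),\qquad \bx(0)=\by .
\end{equation}
It conserves $\om^T\bx(t)=\vartheta\triangleq\om^T\by$. The data $\by$ are fixed, and probabilities refer to the quantizers.

\begin{remark}
Each coordinate of the eigenvector estimator of \cite{ZSX} follows \eqref{eq:rec}. So does the second stage of \cite{ZSX} with the exact correction, which divides the $i$th measurement by $n\omega_i$ and makes $\vartheta$ the sample mean. We do not analyze time-varying corrections.
\end{remark}

\subsection{Probabilistic quantization}
The messages are $\bq(t)=\lfloor\bx(t)+\bu(t)\rfloor$, where the dithers $u_i(t)$ are independent and uniform on $[0,1)$. Given the past, the errors $v_i(t)\triangleq q_i(t)-x_i(t)$ are independent, centered and bounded by one. Their variances are $g(x_i(t))$, where
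\[
g(a)\triangleq\{a\}(1-\{a\})\le1/4 .
\]
The function $g$ is even, 1-periodic and 1-Lipschitz. It is the least variance of an integer random variable $Y$ with mean $a$, because $(Y-\lfloor a\rfloor)(Y-\lfloor a\rfloor-1)\ge0$. Subtracting independent minimizers gives
\begin{equation}\label{eq:subadd}
g(a-b)\le g(a)+g(b).
\end{equation}

\subsection{Large networks}
For the main theorem we take a sequence of networks and data with $n\to\infty$, and suppress the index $n$.

\emph{Assumption 2:} There are constants $\kappa\ge1$ and $\nu>1$ such that $\|\by\|_\infty\le n^\kappa$ and, for all $i,j$ and $t\ge1$,
\[
\frac1{\kappa n}\le\omega_i\le\frac{\kappa}{n},\qquad |[\bQ_t]_{ij}|\le\kappa t^{-\nu}.
\]

\emph{Assumption 3 (nonresonance):} For each fixed integer $k\ge1$, $n|k\vartheta|_\T\to\infty$.

When the $\omega_i$ are comparable, the decay condition holds for expanders, meaning that $\bQ_1$ has norm at most a fixed $\beta<1$ on $\ell^2(\om)$. Indeed, then $|[\bQ_t]_{ij}|\le(\omega_j/\omega_i)^{1/2}\beta^t$. It also holds, with $\nu=d/2$, on tori $(\Z/m\Z)^d$ of fixed dimension $d\ge3$ with all nonzero entries of $\bP$ equal to $1/(2d+1)$.

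\begin{remark}\label{rem:gauss}
Let the measurements be i.i.d.\ Gaussian with fixed mean and positive variance, with or without the exact correction. Then $\vartheta$ is Gaussian with variance of order $1/n$, so $k\vartheta$ modulo one has density $O(\sqrt n)$, uniformly in $k\ge1$. With probability tending to one, $\|\by\|_\infty\le n$ and $|k\vartheta|_\T>n^{-3/4}$ for all $k\le\log n$. Thus, on the networks of Assumption 2, our limit theorems hold in probability over the data, whatever the true parameter.
\end{remark}

Below, $c$ and $C$ are positive constants depending only on $\kappa$ and $\nu$. Put $t_0\triangleq\lceil(2\kappa^2n)^{1/\nu}\rceil$ and $t_1\triangleq t_0\lceil\log^2n\rceil=o(n)$. Assumption 2 gives
\begin{equation}\label{eq:t0}
|[\bP^t]_{ij}-\omega_j|\le\omega_j/2,\qquad t\ge t_0 .
\end{equation}

\subsection{Preliminaries}
The \emph{totally quantized (TQ) chain} is the Markov chain on $\Z^n$ given by $\bz(t+1)=\lfloor\bP\bz(t)+\bu(t)\rfloor$. On $\{0,1\}^n$ it has the law of the synchronous voter model, in which node $i$ copies node $j$ with probability $P_{ij}$.

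Let $X^i_t$ be random walks with transition matrix $\bP$ and $X_0^i=i$, which move independently until they meet and then move together. Tracing the copied values backwards shows that a voter model $\bet$ satisfies
\begin{equation}\label{eq:dual}
(\eta_i(t))_i\ \overset{\text{law}}{=}\ (\eta_{X^i_t}(0))_i .
\end{equation}
Let $\cS_t$ be the set of nodes occupied by these walks.

\begin{lemma}\label{lem:walk}
Under Assumptions 1 and 2, for each $\delta>0$ there is $C_\delta$ such that $\Prob(k\in\cS_t)\le C_\delta\omega_k$ for all large $n$, all nodes $k$ and all $t\ge\delta n$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:walk}.
\end{IEEEproof}

\section{The running sum and its phase}\label{sec:phase}
\subsection{Decomposition of the running sum}
Let $\cX$ be the set of states that \eqref{eq:rec} can reach from $\by$. We allow the chain to start anywhere in $\cX$. Each $\bx\in\cX$ equals $\by-(\bI-\bP)\bh$ for a \emph{height} $\bh\in\Z^n$, unique up to an integer multiple of $\one$. Along a trajectory we may take
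\begin{equation}\label{eq:height}
\bh(t+1)=\bh(t)+\bq(t)=\lfloor\bP\bh(t)+\by+\bu(t)\rfloor .
\end{equation}
Starting from $\by$ with $\bh(0)=\mathbf{0}$, the height is the running sum of the messages.

Let $\bphi\triangleq\sum_{k\ge0}\bQ_k\by$, so that $(\bI-\bP)\bphi=\by-\vartheta\one$. Define the \emph{phase} and the \emph{shape} of a state by
\[
\Phi(\bx)\triangleq\om^T\bh\bmod1,\qquad \bxi(\bx)\triangleq\bh-(\om^T\bh)\one-\bphi .
\]
Neither depends on the choice of $\bh$, and $\bx=\vartheta\one-(\bI-\bP)\bxi$. Put $M(t)\triangleq\sum_{r<t}\om^T\bv(r)$. Since $\bh(t+1)=\bP\bh(t)+\by+\bv(t)$,
\begin{align}
\om^T\bh(t)&=\om^T\bh(0)+t\vartheta+M(t),\label{eq:phase}\\
\bxi(t)&=\bP^t\bxi(0)+\sum_{k<t}\bQ_k\bv(t-1-k).\label{eq:shape}
\end{align}
So the phase rotates by $\vartheta$ per step and is perturbed by a martingale. The increments of this martingale have conditional variance
\[
V(\bx)\triangleq\sum_i\omega_i^2g(x_i)\le\|\om\|^2/4 .
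\]

Let $G\triangleq\sum_k\|\bQ_k\|_\infty$. As $\bxi(\by)=-\bphi$, equation \eqref{eq:shape} gives $\|\bxi\|_\infty\le G(\|\by\|_\infty+1)$ on $\cX$. Hence the differences $h_i-h_j$ are bounded and $\cX$ is finite. Under Assumption 2, \eqref{eq:t0} gives $\|\bQ_{t_0}\|_\infty\le1/2$ and $G\le4t_0$. Since $\om^T\bxi=0$, it follows that
\begin{equation}\label{eq:burn}
\sup_{t\ge t_1}\max_{\bx\in\cX}\|\bP^t\bxi(\bx)\|_\infty\to0 .
\end{equation}

\subsection{Coupling of two trajectories}
The rounding errors of two trajectories differ even when their dithers agree. Nevertheless, the difference of their heights has an autonomous law that does not involve the data.

\begin{lemma}\label{lem:couple}
Let Assumption 1 hold.
\begin{enumerate}
\item[i)] If $\bh$ and $\bh'$ follow \eqref{eq:height} from any integer vectors with the same dithers, then $\bh'-\bh$ is a TQ chain.
\item[ii)] Let $\bz(0)=m\one+\sum_ls_l\bet^l(0)$ be a finite sum with $m\in\Z$, $s_l=\pm1$ and $\bet^l(0)\in\{0,1\}^n$. The TQ chain can be realized as $\bz(t)=m\one+\sum_ls_l\bet^l(t)$, where the $\bet^l$ are (dependent) voter models.
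\item[iii)] A TQ chain with a deterministic start satisfies
\[
\Prob(\bz(t)\notin\Z\one)\le\sum_k|z_k(0)|\,\Prob(k\in\cS_t,\ |\cS_t|\ge2),
\]
with equality if $\bz(0)$ is a coordinate vector $\mathbf{e}_k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:couple}.
\end{IEEEproof}

With $\bz=\bh'-\bh$ we have $\bx'-\bx=-(\bI-\bP)\bz$, so the two states agree exactly when $\bz\in\Z\one$. Close phases make $\om^T\bz$ small, but part iii) needs $\om^T|\bz|$ to be small. The next lemma passes from one to the other. Write $\langle\mathbf{f}\rangle\triangleq\E\{\om^T\mathbf{f}\}$.

\begin{lemma}\label{lem:ann}
Under Assumption 1, let $\bz$ be a TQ chain with a possibly random start and $S\triangleq\langle\bz(0)^2\rangle<\infty$. Then $\langle|\bz(t)|\rangle$ is nonincreasing, and for all integers $k,T\ge1$,
\[
\langle|\bz(T)|\rangle\le\max_{t<T}\langle|\bP^k\bz(t)|\rangle+2\sqrt{kS}\,T^{-1/4}.
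\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ann}.
\end{IEEEproof}

As a consequence, the phase is the only slow variable.

\begin{lemma}\label{lem:slow}
Let Assumptions 1 and 2 hold. For $\bx,\bx'\in\cX$, put $\varepsilon=|\Phi(\bx)-\Phi(\bx')|_\T$. Choose heights whose difference satisfies $|\om^T\bz(0)|=\varepsilon$, and use common dithers. Then, uniformly in $\bx,\bx'$ and $t$, and for each fixed $\delta>0$,
\begin{align}
\langle|\bz(t)|\rangle&\le\varepsilon+o(1),&&t\ge2t_1,\label{eq:close}\\
\Prob(\bx(t)\ne\bx'(t))&\le C_{\delta/2}\,\varepsilon+o(1),&&t\ge\delta n.\label{eq:merge}
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:slow}.
\end{IEEEproof}

\section{Convergence analysis}\label{sec:conv}
\subsection{Steady state of a fixed network}
Let $\lambda_*$ be the spectral radius of $\bP\otimes\bP$ restricted to the pairs $(i,j)$ with $i\ne j$. Let $r_K\triangleq\max_i\sum_{t<K}\E\{v_i(t)^2\}$ be the accumulated noise variance, as in \cite{ZSX}. Write $\bar x_i(K)$ and $\bar q_i(K)$ for the averages over $0\le t<K$.

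\begin{theorem}\label{thm:fixed}
Under Assumption 1, the chain has a unique stationary law $\mu$ on $\cX$. Let $\TV_{\bx}(t)$ be the total variation distance between $\mu$ and the law of $\bx(t)$ started at $\bx$, and put
\[
\sigma_i^2\triangleq\E_\mu\{g(x_i)\},\qquad \varsigma^2\triangleq\sum_i\omega_i^2\sigma_i^2 .
\]
\begin{enumerate}
\item[i)] We have $\limsup_t\TV_{\by}(t)^{1/t}\le\lambda_*<1$ for all $\by$, and the value $\lambda_*$ is attained for some $\by$.
\item[ii)] If $\by\in\Z\one+\alpha\mathbf{L}\Z^n$, then $r_K$ is bounded and $\bx(t)=\vartheta\one$ after an almost surely finite time. Otherwise $r_K/K\to\max_i\sigma_i^2>0$.
\item[iii)] As $K\to\infty$,
\begin{align*}
K\,\E\{(\bar q_i(K)-\vartheta)^2\}&\to\varsigma^2,\\
K\,\E\{(\bar x_i(K)-\vartheta)^2\}&\to\varsigma^2+(1-2\omega_i)\sigma_i^2 .
\end{align*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fixed}.
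\end{IEEEproof}

Applied to each coordinate, part ii) decides between the two cases of \cite[Theorem 2]{ZSX}. It also excludes any growth of $r_K$ strictly between bounded and linear.

\subsection{Approach to steady state on large networks}
The variance $V(\bx(t))$ depends on the phase. Nonresonance makes the rotation average out this dependence.

\begin{lemma}\label{lem:clt}
Under Assumptions 1--3:
\begin{enumerate}
\item[i)] $\E_\mu\{\ee(k\Phi)\}\to0$ for each integer $k\ne0$;
\item[ii)] $c/n\le\varsigma^2\le C/n$ for large $n$;
\item[iii)] if $K\varsigma^2\to s<\infty$, then $M(K)$ converges in law to $\mathcal{N}(0,s)$, for any sequence of initial states in $\cX$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:clt}.
\end{IEEEproof}

Let $\Psi(s)$ be the total variation distance between $\mathcal{N}(0,s)$ modulo one and the uniform law on $\T$. Thus $\Psi(0)=1$ and, for $s>0$,
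\[
\Psi(s)=\int_0^1\Bigl|\sum_{k\ge1}e^{-2\pi^2k^2s}\cos2\pi ku\Bigr|\,\mathrm{d}u .
\]
This function is continuous on $[0,\infty)$ and decreases to zero.

\begin{theorem}\label{thm:main}
Under Assumptions 1--3,
\[
\sup_{t\ge0}\ \max_{\bx\in\cX}\ \bigl|\TV_{\bx}(t)-\Psi(\varsigma^2t)\bigr|\to0 .
\]
In particular, from every initial state, the distance tends to one if $t/n\to0$ and to zero if $t/n\to\infty$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The topology and the data enter only through $\varsigma^2$. By Theorem~\ref{thm:fixed}, this is the asymptotic variance of the running average of the messages. The time needed to reach steady state is therefore inversely proportional to that variance.

\subsection{Mean square performance of a single node}
When all weights are small, $\varsigma^2$ is asymptotically explicit and the transient can be seen at one node.

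\begin{theorem}\label{thm:dense}
Let Assumptions 1--3 hold and let $\max_{i,j}P_{ij}\to0$. Then $\max_i|\sigma_i^2-1/6|\to0$, so $\varsigma^2\sim\|\om\|^2/6$. Starting from $\by$, uniformly in $i$ and $t>t_1$,
\begin{multline*}
\E\{(x_i(t)-\vartheta)^2\}\\
=\frac16-\sum_{k\ge1}\frac{e^{-2\pi^2k^2\varsigma^2t}}{\pi^2k^2}\cos2\pi k(t\vartheta+\phi_i)+o(1).
\end{multline*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:dense}.
\end{IEEEproof}

For $t_1<t=o(n)$, the right side is $g(t\vartheta+\phi_i)+o(1)$. The mean square error thus sweeps between $0$ and $1/4$, at a frequency equal to the value being estimated, modulo one.

\subsection{The role of dimension}
Assumption 2 excludes tori of dimension one and two. On infinite lattices this boundary separates two behaviors. Convergence in law here refers to finitely many nodes at a time.

\begin{theorem}\label{thm:lattice}
Let $\bP$ be an irreducible, translation-invariant, finite-range stochastic matrix on $\Z^d$ with positive diagonal. Let $y_i=\vartheta\notin\Z$ for all $i$. Then $\bx(t)$ converges in law if and only if $d\le2$.
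\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lattice}.
\end{IEEEproof}

\section{Illustrative example}\label{sec:ex}
Take the complete graph with $\bP=\one\one^T/n$ and Gaussian measurements as in Remark~\ref{rem:gauss}. Then
\[
\bx(t+1)=\vartheta\one-(\bI-\bP)\bv(t),
\]
so i.i.d.\ errors would make the state stationary after one step. For the probabilistic quantizer, the distance to steady state after $\lfloor\tau n\rfloor$ steps tends to $\Psi(\tau/6)$. This is asymptotic to $(2/\pi)e^{-\pi^2\tau/3}$ for large $\tau$, and it reaches $0.01$ at $\tau\approx1.26$. The offsets are $\phi_i=y_i-\vartheta$, so different nodes oscillate out of step. Averaging the squared error over the nodes can therefore hide the transient.

\section{Conclusions and Future Works}\label{sec:end}
On well-connected networks with nonresonant data, consensus with probabilistic quantization carries a rotating phase. It reaches steady state only when that phase has diffused around the circle, which takes order $n$ steps. The running averages still have mean square error $O(1/K)$.

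We have not determined the limiting profile for resonant data, or on finite tori of dimension one and two. Some condition on the data is necessary, as $\by=\mathbf{0}$ shows.

\appendices
\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}
Let $2\le l\le\gamma n$ and $T=\lfloor\gamma n/l\rfloor$, where $\gamma\le1$ is chosen below. Run $l$ independent walks from arbitrary nodes. Join two walks by an edge if they coincide at some time in $[t_0,t_0+T)$.

Let $N$ count these coincidences for one pair. By \eqref{eq:t0}, $\E N\ge T\|\om\|^2/4\ge T/(4n)$. After a coincidence, the expected number of further ones is at most $\sum_{r=1}^T(\kappa/n+\kappa r^{-\nu})\le C$. Hence $\E N^2\le C\,\E N$. By Cauchy--Schwarz, each edge has probability at least $c_0T/n$, where $c_0\in(0,1]$ does not depend on $\gamma$.

Given the path of one walk, the others are joined to it independently, each with probability at most $2\kappa T/n$. Any graph has a matching whose size is at least the number of edges minus the number of pairs of adjacent edges. Take $\gamma=c_0/(8\kappa^2)$. The largest matching then has expected size at least
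\[
\binom l2\frac Tn\Bigl(c_0-\frac{4\kappa^2lT}{n}\Bigr)\ge c_1l,\qquad c_1\triangleq\frac{c_0\gamma}{16}.
\]

Construct the coalescing system from independent walks by keeping only one of the surviving walks at each meeting. Two joined walks cannot both survive. Forming $\lfloor|\cS_t|/l\rfloor$ disjoint groups of $l$ walks, we obtain
\[
\E|\cS_{t+t_0+T}|-l\le(1-c_1)(\E|\cS_t|-l).
\]
Start with the largest power of two $l\le\gamma n$. A bounded number of such blocks gives $\E|\cS_t|\le2l$. Halve $l$ and repeat. The bound $2l$ is reached by time $C(t_0\log n+n/l)$. For a large fixed $l=l(\delta)$ and large $n$, this time is below $\delta n/2$. More than $t_0$ steps remain, so each surviving walk ends at $k$ with probability at most $2\omega_k$. Take $C_\delta=4l$.

\section{Proof of Lemma~\ref{lem:couple}}\label{app:couple}
i) Put $a=(\bP\bh(t)+\by)_i$ and $b=(\bP(\bh'(t)-\bh(t)))_i$. The next difference at node $i$ is
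\[
\lfloor a+b+u_i(t)\rfloor-\lfloor a+u_i(t)\rfloor=\lfloor b+\{a+u_i(t)\}\rfloor .
\]
Given the past, the variables $\{a+u_i(t)\}$ are uniform and independent across nodes.

ii) Run TQ chains with common dithers from $m\one$ and from each successive partial sum. The first chain is constant. By i) with $\by=\mathbf{0}$, each consecutive difference, multiplied by $s_l$, is a TQ chain started at $\bet^l(0)$.

iii) Apply ii) with $m=0$ and $|z_k(0)|$ copies of each $\mathbf{e}_k$. By \eqref{eq:dual}, the voter model started at $\mathbf{e}_k$ is nonconstant at time $t$ with probability $\Prob(k\in\cS_t,|\cS_t|\ge2)$. A union bound finishes the proof.

\section{Proof of Lemma~\ref{lem:ann}}\label{app:ann}
At time $t$, put $\ba=\bP\bz^+$, $\bb=\bP\bz^-$ and $\bc(t)=\min(\ba,\bb)$. Let $\E_t$ denote conditional expectation given the past. Rounding does not cross zero, so
\[
\E_t\bz^+(t+1)=\ba-\bc,\qquad \E_t\bz^-(t+1)=\bb-\bc .
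\]
Since $\langle\bP\mathbf{f}\rangle=\langle\mathbf{f}\rangle$, it follows that $\langle|\bz(t)|\rangle$ is nonincreasing.

The least variance property of $g$ gives $\ba^2+g(\ba)\le\bP((\bz^+)^2)$, and likewise for $\bb$. Together with \eqref{eq:subadd},
\[
\E_t\bz(t+1)^2=(\ba-\bb)^2+g(\ba-\bb)\le\bP(\bz(t)^2)-2\ba\bb .
\]
As $\bc^2\le\ba\bb$, summing over time yields
\begin{equation}\label{eq:energy}
\langle\bz(t)^2\rangle\le S,\qquad\sum_{t\ge0}\langle\bc(t)^2\rangle\le S/2 .
\end{equation}

Define $F_r(t)\triangleq\langle(\bP^r\bz^+(t))(\bP^r\bz^-(t))\rangle$, so that $F_0=0$. For all $i,j$,
\[
\E_t\{z_i^+(t+1)z_j^-(t+1)\}=(a_i-c_i)(b_j-c_j).
\]
For $i\ne j$ this is conditional independence, and for $i=j$ both sides vanish. Therefore
\begin{align*}
F_r(t+1)&=\langle(\bP^r(\ba-\bc))(\bP^r(\bb-\bc))\rangle\\
&\ge F_{r+1}(t)-\langle(\bP^r\bc)(\bP^{r+1}|\bz(t)|)\rangle\\
&\ge F_{r+1}(t)-\sqrt{S\langle\bc(t)^2\rangle}.
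\end{align*}
The last step uses Cauchy--Schwarz and $\langle(\bP\mathbf{f})^2\rangle\le\langle\mathbf{f}^2\rangle$. Iteration gives $F_k(t)\le\sum_{r<k}\sqrt{S\langle\bc(t+r)^2\rangle}$. Averaging over $t<T$ and using \eqref{eq:energy}, we find a time $t<T$ with $F_k(t)\le kS/\sqrt T$.

Finally, $a+b\le|a-b|+2\sqrt{ab}$ for $a,b\ge0$. At that time $t$,
\[
\langle|\bz(T)|\rangle\le\langle\bP^k|\bz(t)|\rangle\le\langle|\bP^k\bz(t)|\rangle+2\sqrt{F_k(t)} .
\]

\section{Proof of Lemma~\ref{lem:slow}}\label{app:slow}
We have $\bz(0)=\pm\varepsilon\one+\bxi(\bx')-\bxi(\bx)$. Let $\boldsymbol{\zeta}$ denote the rounding errors of the TQ chain $\bz$. For $k\ge0$,
\[
\bP^k\bz(t)=\bP^{k+t}\bz(0)+\sum_{r<t}\bP^{k+r}\boldsymbol{\zeta}(t-1-r).
\]
Let $t_1\le t\le2t_1$. By \eqref{eq:burn}, each entry of the first term is $\pm\varepsilon+o(1)$. Each entry of the sum is centered, with variance at most
\[
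\frac14\sum_{r=k}^{k+t-1}\max_{i,j}[\bP^r]_{ij}\le C(k+1)^{1-\nu}+Ct_1/n .
\]
Taking $k=0$ shows that $\langle\bz(t_1)^2\rangle\le C$. Taking $k=\lceil t_1^{1/4}\rceil$ shows that $\langle|\bP^k\bz(t)|\rangle\le\varepsilon+o(1)$. Apply Lemma~\ref{lem:ann} from time $t_1$, with this $k$ and $T=t_1$. Its error term is $O(t_1^{-1/8})$, and monotonicity gives \eqref{eq:close}.

For \eqref{eq:merge}, condition at time $2t_1$ and apply Lemma~\ref{lem:couple} iii) and Lemma~\ref{lem:walk}, noting that $t-2t_1\ge\delta n/2$ for large $n$.

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
i) The quantity $p_t\triangleq\max_{i\ne j}\Prob(X^i_t\ne X^j_t)$ is the norm $\|\cdot\|_\infty$ of the $t$th power of the matrix defining $\lambda_*$. Hence $p_t^{1/t}\to\lambda_*$, and $\lambda_*<1$ because $\bP$ is primitive. Also $p_t\le\Prob(|\cS_t|\ge2)\le n^2p_t$.

A stationary law exists because $\cX$ is finite. Coupling with a stationary copy by Lemma~\ref{lem:couple} gives $\TV_{\bx}(t)=O(p_t)$ for every $\bx\in\cX$. This proves uniqueness and the upper bound.

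For $\by=-(\bI-\bP)\mathbf{e}_k$, we have $\bx(t)=-(\bI-\bP)\bet(t)$, where $\bet=\mathbf{e}_k+\bh$ is a voter model. So $\mu$ is the point mass at $\mathbf{0}$, and $\TV_{\by}(t)=\Prob(k\in\cS_t,|\cS_t|\ge2)$. These quantities sum over $k$ to at least $p_t$, so some $k$ attains $\lambda_*$.

ii) Geometric convergence gives
\begin{equation}\label{eq:acc}
\sum_{t<K}\E\{v_i(t)^2\}=K\sigma_i^2+O(1).
\end{equation}
Suppose $\by=m\one-(\bI-\bP)\bz$ with $m\in\Z$ and $\bz\in\Z^n$. Then $m=\vartheta$, and $\bz+\bh(t)-tm\one$ is a TQ chain. It becomes constant almost surely, after which $\bx(t)=m\one$. Thus all $\sigma_i$ vanish.

Conversely, suppose all $\sigma_i$ vanish. Then $\mu$ is supported on integer vectors, where the update is $\bx\mapsto\bP\bx$. Its support is finite and invariant, and $\bP^t\bx\to\vartheta\one$. So the support contains $\vartheta\one$. Hence $\vartheta\in\Z$ and $\by\in\vartheta\one+(\bI-\bP)\Z^n$.

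iii) By \eqref{eq:height} and \eqref{eq:phase},
\[
K(\bar q_i(K)-\vartheta)=M(K)+\xi_i(K)-\xi_i(0),
\]
and $K\bar x_i(K)=K\bar q_i(K)-\sum_{t<K}v_i(t)$. The shape is bounded and the $v_j(t)$ are mutually orthogonal. Both limits follow from \eqref{eq:acc}.

\section{Proof of Lemma~\ref{lem:clt}}\label{app:clt}
i) Taylor's formula gives
\[
|\E_t\ee(k\om^T\bv(t))-1|\le2\pi^2k^2V(\bx(t))\le Ck^2/n.
\]
By stationarity and \eqref{eq:phase},
\[
|1-\ee(k\vartheta)|\,|\E_\mu\{\ee(k\Phi)\}|\le Ck^2/n .
\]
Now use $|1-\ee(u)|\ge4|u|_\T$ and Assumption 3.

ii) The upper bound follows from $V\le C/n$. For fixed $n$, start from $\mu$ and let $t\to\infty$ in \eqref{eq:shape}. This gives $\E_\mu\xi_i^2=\sum_{k\ge0}\sum_j[\bQ_k]_{ij}^2\sigma_j^2$. We have $\sum_i\omega_i|[\bQ_k]_{ij}|\le2\omega_j$ and $\sum_k\max_{i,j}|[\bQ_k]_{ij}|\le C$. Hence
\[
\sum_i\omega_i\E_\mu\xi_i^2\le C\sum_j\omega_j\sigma_j^2\le Cn\varsigma^2 .
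\]
On the other hand, $\xi_i\equiv-\Phi-\phi_i$ modulo one, because $h_i$ is an integer. So
\[
2\pi^2\E_\mu\xi_i^2\ge\E_\mu\{1-\cos2\pi\xi_i\}\ge1-|\E_\mu\{\ee(\Phi)\}|\to1 .
\]

iii) By Assumption 3 and a diagonal argument, there are integers $R=o(n)$ with $R|k\vartheta|_\T\to\infty$ for every fixed $k\ge1$. Then $R^{-1}\sum_{r<R}\ee(kr\vartheta)\to0$. By Weyl's criterion, the points $r\vartheta$ with $r<R$ are $o(1)$-dense in $\T$.

Given $\bx,\bx'\in\cX$, choose $r<R$ with $|\Phi(\bx)+r\vartheta-\Phi(\bx')|_\T=o(1)$. Since $\E M(r)^2\le CR/n$, the chain started at $\bx$ satisfies $\E|\Phi(\bx(r))-\Phi(\bx')|_\T=o(1)$. For two states whose heights differ by $\bz$, the values of $V$ differ by at most $(2\kappa/n)\om^T|\bz|$. Applying \eqref{eq:close} conditionally to $\bx(r)$ and $\bx'$ gives
\[
\E_{\bx}V(\bx(r+t))-\E_{\bx'}V(\bx(t))=o(1/n),\qquad t\ge2t_1,
\]
uniformly in $\bx,\bx'$ and $t$.

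Choose $T=o(n)$ with $R+t_1=o(T)$, and sum over $t<T$. The initial terms and the shift by $r$ cost $O((R+t_1)/n)$. Averaging $\bx'$ over $\mu$ then gives
\[
\max_{\bx\in\cX}\Bigl|\E_{\bx}\sum_{t<T}V(\bx(t))-T\varsigma^2\Bigr|=o(T/n).
\]

By ii), $K=O(n)$. Split $[0,K)$ into $O(n/T)$ blocks of length $T$ and a remainder. The sum of $V$ over any one of these is $O(T/n)$. Center each full block sum by its conditional mean at the start of the block. The centered sums are martingale differences with total variance $O(T/n)$. Consequently $\sum_{t<K}V(\bx(t))\to s$ in probability.

Conditional independence also gives $\E\{(\om^T\bv(t))^4\}\le C/n^2$, so the fourth moments sum to $o(1)$. The martingale central limit theorem \cite[Corollary 3.1]{HH} states that a martingale array is asymptotically $\mathcal{N}(0,s)$ if its summed conditional variances tend in probability to a constant $s$ and it satisfies the Lindeberg condition. The fourth moment bound implies that condition.

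\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix any sequence of initial states $\bx$. For $s>0$, put $t(s)=\lfloor s/\varsigma^2\rfloor$ and define $W_s:\cX\to\T$ by
\[
W_s(\cdot)=\Phi(\cdot)-\Phi(\bx)-t(s)\vartheta .
\]
By \eqref{eq:phase} and Lemma~\ref{lem:clt} iii), $W_s(\bx(t(s)))$ converges in law to $\mathcal{N}(0,s)$ modulo one. Under $\mu$, the nonzero Fourier coefficients of the law of $W_s$ tend to zero, so this law tends to the uniform law. Total variation does not increase under a map and is lower semicontinuous under weak convergence. Thus $\liminf\TV_{\bx}(t(s))\ge\Psi(s)$.

For the upper bound, fix $0<s'<s$. Then $t(s)-t(s')\ge\delta n$ for some $\delta>0$ and all large $n$. Couple a variable $Y$, with law $\mathcal{N}(0,s')$ modulo one, and a uniform variable $Y'$ so that $\Prob(Y\ne Y')=\Psi(s')$. On $\T$, weak convergence implies convergence in Wasserstein distance. Gluing couplings, we can therefore realize $\bx(t(s'))$ and a state $\bx'$ with law $\mu$ so that
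\[
\E|W_{s'}(\bx(t(s')))-Y|_\T+\E|W_{s'}(\bx')-Y'|_\T\to0 .
\]
The expected distance between their phases, restricted to the event $Y=Y'$, tends to zero. Run both states for $t(s)-t(s')$ steps with fresh common dithers. The second copy remains stationary, and \eqref{eq:merge} gives
\[
\TV_{\bx}(t(s))\le\Psi(s')+o(1).
\]
Letting $s'\uparrow s$ shows that $\TV_{\bx}(t(s))\to\Psi(s)$.

The functions $s\mapsto\TV_{\bx}(t(s))$ are nonincreasing with values in $[0,1]$. Their limit is continuous and runs from one to zero, so the convergence is uniform on $[0,\infty)$. The initial states were arbitrary, so it is also uniform over $\cX$. The last assertion follows from Lemma~\ref{lem:clt} ii).

\section{Proof of Theorem~\ref{thm:dense}}\label{app:dense}
Let $p=\max_{i,j}P_{ij}$. For $k\ge1$, both $[\bP^k]_{ij}$ and $\omega_j$ lie in $[0,p]$, and $\sum_j|[\bQ_k]_{ij}|\le2$. By \eqref{eq:shape} and \eqref{eq:burn}, uniformly in $i$, in $t\ge t_1$ and in the initial state,
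\begin{equation}\label{eq:small}
\E\{(\bP\bxi(t))_i^2\}\le o(1)+\frac12\sum_{k\ge1}\min(p,\kappa k^{-\nu})\to0 .
\end{equation}
The same bound holds under $\mu$. Since $x_i\equiv(\bP\bh+\by)_i$ modulo one,
\begin{equation}\label{eq:frac}
x_i\equiv\Phi+\vartheta+\phi_i+(\bP\bxi)_i\pmod1 .
\end{equation}
Recall that $g$ is 1-Lipschitz and that
\begin{equation}\label{eq:fourier}
g(u)=\frac16-\sum_{k\ge1}\frac{\cos2\pi ku}{\pi^2k^2}.
\end{equation}
Lemma~\ref{lem:clt} i) now gives $\sigma_i^2\to1/6$, uniformly in $i$.

Next, $\bx=\vartheta\one-(\bI-\bP)\bxi$ and \eqref{eq:shape} imply
\[
\bx(t)-\vartheta\one=-\bQ_0\bv(t-1)+\bP\bxi(t)-\bP\bxi(t-1).
\]
For $t>t_1$, its $i$th entry is $-v_i(t-1)$ up to an error tending to zero in mean square. By \eqref{eq:phase}, \eqref{eq:small} and \eqref{eq:frac},
\[
\E\{(x_i(t)-\vartheta)^2\}=\E\{g(t\vartheta+\phi_i+M(t-1))\}+o(1).
\]
For fixed $k\ge1$, we claim that $\E\{\ee(kM(t-1))\}-e^{-2\pi^2k^2\varsigma^2t}\to0$ uniformly in $t$. It suffices to check subsequences along which $\varsigma^2t$ has a limit. If the limit is finite, use Lemma~\ref{lem:clt} iii). If it is infinite, use Theorem~\ref{thm:main} and Lemma~\ref{lem:clt} i). Substitution into the absolutely convergent series \eqref{eq:fourier} completes the proof.

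\section{Proof of Theorem~\ref{thm:lattice}}\label{app:lattice}
Here $\bh(t)=t\vartheta\one+\sum_{r<t}\bP^r\bv(t-1-r)$. Let $w_r$ be the $r$-step law of the difference of two independent $\bP$-walks, so that $w_r(i-j)=\sum_k[\bP^r]_{ik}[\bP^r]_{jk}$. This difference walk is symmetric, irreducible and of finite range. It is recurrent exactly when $d\le2$.

\underline{\emph{Case I.}} $d\ge3$. The function $f_m(\bx)\triangleq\sum_{r<m}(\bP^r(\bx-\vartheta\one))_0$ depends on finitely many nodes and equals $(\bP^m\bh)_0-h_0$. Modulo one, $f_m(\bx(t))-t\vartheta$ is a centered variable with variance at most $\frac14\sum_{r\ge m}w_r(0)$. By transience, we can fix $m$ such that
\[
|\E\{\ee(f_m(\bx(t)))\}-\ee(t\vartheta)|\le|1-\ee(\vartheta)|/3
\]
for all $t$. Since $\vartheta\notin\Z$, these expectations do not converge.

\underline{\emph{Case II.}} $d\le2$. The potential kernel $A(j)\triangleq\sum_{r\ge0}(w_r(0)-w_r(j))$ is finite, vanishes at $0$, and is harmonic for the difference walk away from $0$ \cite[Section 28]{Spitzer}. Its terms are nonnegative by Cauchy--Schwarz. For every $s$,
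\[
\E\{(h_i(s)-h_j(s))^2\}\le\frac12\sum_{r<s}(w_r(0)-w_r(i-j))\le A(i-j).
\]
Couple the chains started at the heights $\mathbf{0}$ and $\bh(s)$, using fresh common dithers, and let $\bz$ be their difference. The vector $\bh(s)$ is bounded, so it is a constant plus finitely many indicators of its upper level sets. Parts i) and ii) of Lemma~\ref{lem:couple} and the duality \eqref{eq:dual} hold on $\Z^d$ with the same proofs. With walks independent of $\bh(s)$, they give
\begin{align*}
\E|z_i(t)-z_j(t)|&\le\E|h_{X^i_t}(s)-h_{X^j_t}(s)|\\
&\le\E\sqrt{A(X^i_t-X^j_t)}\\
&\le\sqrt{A(i-j)\,\Prob(X^i_t\ne X^j_t)} .
\end{align*}
The last step uses Cauchy--Schwarz and the fact that $A(X^i_t-X^j_t)$ is a martingale. By recurrence, the bound tends to zero as $t\to\infty$, uniformly in $s$.

The two coupled states have the laws of $\bx(t)$ and $\bx(t+s)$, and they differ by $(\bI-\bP)\bz(t)$. Each entry of this vector is a finite combination of differences $z_i(t)-z_j(t)$. The finite-dimensional laws of $\bx(t)$ are therefore Cauchy in Wasserstein distance, and they converge.

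\begin{thebibliography}{19}
\bibitem{FangLi} J. Fang and H. Li, ``Distributed consensus with quantized data via sequence averaging,'' \emph{IEEE Trans. Signal Process.}, vol. 58, 2010.
\bibitem{ZSX} S. Zhu, Y. C. Soh, and L. Xie, ``Distributed parameter estimation with quantized communication via running average,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015, arXiv:1412.7281.
\bibitem{Wann} R. A. Wannamaker, S. P. Lipshitz, J. Vanderkooy, and J. N. Wright, ``A theory of nonsubtractive dither,'' \emph{IEEE Trans. Signal Process.}, vol. 48, 2000.
\bibitem{Frasca} P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, ``Average consensus on networks with quantized communication,'' \emph{Int. J. Robust Nonlinear Control}, vol. 19, 2009.
\bibitem{Aysal} T. C. Aysal, M. J. Coates, and M. G. Rabbat, ``Distributed average consensus with dithered quantization,'' \emph{IEEE Trans. Signal Process.}, vol. 56, 2008.
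\bibitem{Carli} R. Carli, F. Fagnani, P. Frasca, and S. Zampieri, ``Gossip consensus algorithms via quantized communication,'' \emph{Automatica}, vol. 46, 2010.
\bibitem{Chamie} M. El Chamie, J. Liu, and T. Ba\c{s}ar, ``Design and analysis of distributed averaging with quantized communication,'' arXiv:1403.4696.
\bibitem{Levine} L. Levine, ``Parallel chip-firing on the complete graph: devil's staircase and Poincar\'e rotation number,'' \emph{Ergodic Theory Dynam. Systems}, vol. 31, 2011.
\bibitem{JLP} D. C. Jerison, L. Levine, and J. Pike, ``Mixing time and eigenvalues of the abelian sandpile Markov chain,'' \emph{Trans. Amer. Math. Soc.}, vol. 372, 2019.
\bibitem{Hamm} J. M. Hammersley, ``Harnesses,'' in \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, vol. 3, 1967.
\bibitem{FN} P. A. Ferrari and B. M. Niederhauser, ``Harness processes and harmonic crystals,'' arXiv:math/0312402.
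\bibitem{Grin} G. Grinstein, D. Mukamel, R. Seidin, and C. H. Bennett, ``Temporally periodic phases and kinetic roughening,'' \emph{Phys. Rev. Lett.}, vol. 70, 1993.
\bibitem{JK} B. Jahnel and C. K\"ulske, ``A class of non-ergodic probabilistic cellular automata with unique invariant measure and quasi-periodic orbit,'' arXiv:1404.3314.
\bibitem{BD} R. Bubley and M. Dyer, ``Path coupling: A technique for proving rapid mixing in Markov chains,'' in \emph{Proc. FOCS}, 1997.
\bibitem{Cox} J. T. Cox, ``Coalescing random walks and voter model consensus times on the torus in $\Z^d$,'' \emph{Ann. Probab.}, vol. 17, 1989.
\bibitem{HP} Y. Hassin and D. Peleg, ``Distributed probabilistic polling and applications to proportionate agreement,'' \emph{Inform. Comput.}, vol. 171, 2001.
\bibitem{Oliv} R. I. Oliveira, ``Mean field conditions for coalescing random walks,'' \emph{Ann. Probab.}, vol. 41, 2013.
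\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{Spitzer} F. Spitzer, \emph{Principles of Random Walk}, 2nd ed. Springer, 1976.
\end{thebibliography}

\end{document}
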